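# HiddenRep: Tight Distortion Bounds for Linear Social Choice via Shared Traits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear social choice, every voter's utility is a mixture of $K$ traits shared by the population, and a voting rule must find a candidate of high welfare from rankings. The best achievable approximation ratio, called the distortion, was known only for randomized rules that are told the candidates' trait scores. We settle the other three cases. When the traits are hidden, the optimal randomized distortion is $\Theta(\sqrt{K\log K})$, where the previous bounds were $\Omega(\sqrt K)$ and $O(K)$. The optimal deterministic distortion is $\Theta(K^2)$ with known traits, improving on $O(K^3)$. With hidden traits it is $2^{K+\Theta(\log K)}$, where no upper bound in terms of $K$ alone was known. We also show that hiding the traits raises the best proportional fairness from $\Theta(\log K)$ to $\Theta(K)$, and that the best strategyproof rule for hidden traits has distortion $\Theta(K^{3/2})$. The hidden-trait setting resembles that of SharedRep-RLHF, where shared traits let the preferences of the whole population serve its small groups.

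## 1 Motivation & Overview

Aligning a language model requires aggregating the rankings of people who disagree. Rankings omit the strength of preferences, and *distortion* measures the welfare that is lost as a result (Procaccia and Rosenschein, 2006). Suppose there are $m$ candidates and each voter's utilities sum to one. The optimal distortion is then $\Theta(\sqrt m)$ for randomized rules (Boutilier et al., 2015; Ebadian et al., 2024) and $\Theta(m^2)$ for deterministic rules (Caragiannis et al., 2017). These bounds say little when the candidates are all possible responses to a prompt. Building on Ge et al. (2024), Ge, Kehne and Vorobeychik (2026), henceforth GKV, therefore studied utilities that are linear in $K$ features and sought bounds that depend on $K$ alone. Gölz et al. (2025) study a different model of distortion in alignment, with noisy comparisons and no linear structure.

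**Known versus hidden traits.** A rule may or may not be told the candidates' features. In SharedRep-RLHF (Mukherjee, Bullo and Gündüz, 2025), it is not told them. Each group's reward there is a convex combination of $K$ common traits, and the traits are learned from the pooled data of all groups. The aim is to make the MaxMin objective of Chakraborty et al. (2024) attainable even for groups that supply little data. That work concerns estimation from Bradley–Terry comparisons and does not consider distortion. We use its language of shared traits, but none of its theorems.

**Gaps in the existing bounds.** GKV determined the optimal distortion of randomized rules with known traits. Their bounds leave the other three cases open, and to our knowledge they have not been improved. The obstacle with hidden traits is that rankings do not identify the traits. A single decision must work for every representation consistent with the rankings.

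| Rules | Traits | GKV | This paper |
|---|---|---|---|
| Randomized | known | $\Theta(\sqrt K)$ | (already tight) |
| Randomized | hidden | $\Omega(\sqrt K)$, $O(K)$ | $\Theta(\sqrt{K\log K})$ |
| Deterministic | known | $\Omega(K^2)$, $O(K^3)$ | $\Theta(K^2)$ |
| Deterministic | hidden | $\Omega(K^2)$, no upper bound in $K$ | $2^{K+\Theta(\log K)}$ |
| Random dictatorship | hidden | $\Omega(K)$, $O(K^3)$ | $\Theta(K^{3/2})$ |

*Table 1: Distortion with $K$ traits. GKV write $d$ for $K$.*

**Contributions.** We show that a rule can benefit from shared traits without recovering them, and we determine how much is lost by not knowing them.

*Framework:* We isolate two consequences of shared traits. First, a MaxMin lottery on at most $K$ candidates protects every voter (Lemma 2.3). Second, the pooled favorites of the population are valuable to individual voters (Lemma 2.4).

*Analytical contributions:* Rankings alone suffice to attain the MaxMin value, on average over voters, up to a logarithmic factor (Lemma 3.2). This gives an optimal randomized rule, and a population of nested minorities shows that the logarithm is unavoidable (Theorem 3.3). For deterministic rules we close the gap for known traits (Theorem 4.1). We then prove a Kraft inequality for rankings (Lemma 4.2), which gives the exact exponential rate for hidden traits (Theorem 4.3).

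*Fairness and incentives:* The same tools determine the optimal proportional fairness in both settings (Theorem 5.1). They also show that random dictatorship is optimal, up to a constant factor, among strategyproof rules for hidden traits (Theorem 5.2).

## 2 Preliminaries

We first recall the model of GKV and then record what its shared structure provides. The proofs are in the appendix.

**Linear social choice.** There are $n$ voters and a set $\mathcal C$ of $m$ candidates. Voter $i$ has a utility function $u_i$ and reports a linear order $\succeq_i$ such that $a\succeq_i a'$ implies $u_i(a)\ge u_i(a')$. Ties in utility are broken arbitrarily. Her first choice is $\mathrm{top}(i)$, and $M_i\triangleq u_i(\mathrm{top}(i))$. We write $\mathbb E_i$ for the average over voters and $\Delta^{K-1}$ for the probability simplex in $\mathbb R^K$.

**Assumption 2.1 (Shared traits).** There are weights $\mathbf w_i\in\Delta^{K-1}$ and trait scores $\mathbf b_a\in\Delta^{K-1}$ with $u_i(a)=\langle \mathbf w_i,\mathbf b_a\rangle$. Different candidates may have the same scores.

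**Assumption 2.2 (Expressiveness).** Every $\mathbf w_i$ lies in the convex hull of $\{\mathbf b_a:a\in\mathcal C\}$.

These are exactly the assumptions of GKV, and we call an instance satisfying both a *$K$-trait instance*. The first places all utilities in $[0,1]$. The second excludes voters to whom no candidate is worth anything. When the $\mathbf b_a$ are the $K$ basis vectors, we recover the unit-sum model.

**Rules and distortion.** A lottery $p$ is a distribution on $\mathcal C$. Let $u_i(p)\triangleq\sum_a p(a)u_i(a)$, and define
$$W(p)\triangleq\mathbb E_i\,u_i(p),\qquad \mathrm{OPT}\triangleq\max_{a\in\mathcal C} W(a).$$
A *hidden-trait rule* maps the rankings and the number $K$ to a lottery. A *known-trait rule* also sees the vectors $\mathbf b_a$. Neither sees the weights $\mathbf w_i$. A rule is *deterministic* if it always outputs a single candidate. The *distortion* of a rule is the supremum of $\mathrm{OPT}/W(p)$ over all $K$-trait instances, with any $n$ and $m$, where $p$ is the rule's output.

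**What shared traits provide.** The first lemma supplies the MaxMin benchmark. The value $1/K$ already appears in the proof of Theorem 5 of GKV, for a different lottery. We also need the bound on the support.

**Lemma 2.3 (MaxMin lottery).** *Every $K$-trait instance has a lottery $q$, supported on at most $K$ candidates and determined by the trait scores alone, such that $u_i(q)\ge 1/K$ for all $i$. In particular, $M_i\ge1/K$.*

The second lemma is the ordinal form of pooling. Let $\rho$ denote *random dictatorship*, the distribution of $\mathrm{top}(j)$ for a uniformly random voter $j$.

**Lemma 2.4 (Pooling).** *In every $K$-trait instance:*

*(a) The voters have labels $k(i)\in[K]$ such that $u_i(\mathrm{top}(j))\ge 1/(4K^2)$ whenever $k(i)=k(j)$.*

*(b) We have $\mathbb E_i\big[M_i/u_i(\rho)\big]\le K$.*

The third lemma generates our hard instances. It shows that the model contains unit-sum utilities in which each candidate is counted an unknown number of times.

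**Lemma 2.5 (Hidden multiplicities).** *Partition $\mathcal C$ into nonempty types $T_1,\dots,T_r$, and give them positive integer sizes with $\sum_t s_t\le K$. Suppose each $u_i$ takes a constant value $u_{it}\ge0$ on $T_t$, and $\sum_t s_tu_{it}=1$. Then these are the utilities of a $K$-trait instance.*

## 3 Randomized Rules & Performance Comparison

With known traits, GKV mix a lottery that gives every voter $1/K$ with a stable lottery, following Ebadian et al. (2024). With hidden traits the first ingredient is unavailable. In this section we construct an ordinal substitute for it.

**Definitions.** For a lottery $p$, let
$$G_i(a;p)\triangleq p\big(\{a':a'\succeq_i a\}\big)$$
be the probability that $p$ does at least as well as $a$ in the ranking of voter $i$. Since utilities are nonnegative,
$$u_i(p)\ \ge\ G_i(a;p)\,u_i(a).\tag{1}$$

The next lemma is the known minimax argument for stable lotteries (Cheng et al., 2020; Jiang et al., 2020). The version with a general convex function is essentially Lemma 1 of Charikar et al. (2025). We include its short proof.

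**Lemma 3.1 (Charikar et al., 2025).** *Let $\varphi:[0,1]\to[0,\infty)$ be continuous, convex and non-increasing. Let $p_\varphi$ minimize $\max_a\mathbb E_i\,\varphi(G_i(a;p))$ over lotteries $p$. Then for every candidate $a$,*
$$\mathbb E_i\,\varphi\big(G_i(a;p_\varphi)\big)\le\int_0^1\varphi(t)\,dt .$$

**Competing with the MaxMin lottery.** Ebadian et al. (2024) obtain a fairness guarantee of order $\log m$ by a minimax argument of this kind. We truncate at a scale set by the MaxMin value, which removes the dependence on $m$.

**Lemma 3.2 (MaxMin from rankings).** *Suppose that all utilities lie in $[0,1]$ and that some lottery gives every voter at least $\lambda\in(0,1]$. Set*
$$\tau\triangleq\lambda^2/4,\qquad\Lambda\triangleq\ln(1+1/\tau),\qquad \varphi(t)\triangleq 1/(t+\tau).$$
*Then*
$$\mathbb E_i\Big[\frac1{u_i(p_\varphi)+\tau}\Big]\le\frac\Lambda\lambda\qquad\text{and}\qquad W(p_\varphi)\ge\frac{\lambda}{2\Lambda}.$$

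The first inequality also protects individuals. By Markov's inequality, at most a fraction $(y+\tau)\Lambda/\lambda$ of the voters receive utility $y$ or less.

> **Algorithm 1: HiddenRep lottery**
>
> **Input:** the rankings and $K$.
>
> 1. Set $\tau=1/(4K^2)$, $\Lambda=\ln(1+4K^2)$ and $\theta=(K\Lambda)^{-1/2}$.
> 2. Compute $p_1=p_\varphi$ for $\varphi(t)=1/(t+\tau)$.
> 3. Compute $p_2=p_\psi$ for $\psi(t)=\max\{0,1-t/\theta\}$.
>
> **Output:** $\frac12(p_1+p_2)$.

Steps 2 and 3 are convex programs in $m$ variables. The lottery $p_1$ secures a floor on welfare, and $p_2$ does well whenever some candidate is far above that floor.

**Theorem 3.3 (Randomized distortion).**

1. *Algorithm 1 has distortion at most $2\sqrt{K\ln(1+4K^2)}$.*
2. *For $K\ge512$, every hidden-trait rule has distortion at least $\frac1{10}\sqrt{K\log_2K}$.*

**Performance comparison.** Known traits allow distortion $\Theta(\sqrt K)$, so hiding them costs a factor of exactly $\Theta(\sqrt{\log K})$. In the hard instance, every voter belongs to minorities of $\Theta(\log K)$ different sizes. The rankings do not reveal which size matters, and so the rule must spread its probability over all of them. The lower bound uses fewer than $K$ candidates and persists when ties in utility are forbidden.

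## 4 Distortion of Deterministic Rules

**Known traits.** GKV shortlist the best candidate in each trait and run plurality on the shortlist, which gives $O(K^3)$. Shortlisting the support of the MaxMin lottery saves a factor of $K$.

**Theorem 4.1 (Deterministic distortion, known traits).** *Plurality restricted to the support of the lottery in Lemma 2.3 has distortion at most $K^2$. Every deterministic known-trait rule has distortion $\Omega(K^2)$.*

**Hidden traits.** Without the trait scores there is no such shortlist, and plurality over all candidates has unbounded distortion (GKV, Theorem 1). We look instead for a certificate, visible in the rankings, that a candidate is valuable to someone.

Call a sequence of voters $i_1,\dots,i_L$ an *$a$-chain* if
$$a\ \succeq_{i_s}\ \mathrm{top}(i_t)\qquad\text{for all }s<t.$$
In a chain of length $K+1$, two voters share a label from Lemma 2.4(a). The earlier one then has utility at least $1/(4K^2)$ for $a$, whatever the hidden traits are.

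For a list $J$ of voters, with repetitions allowed, let $L(a;J)$ be the length of the longest $a$-chain formed from distinct entries of $J$, taken in any order. The next lemma shows that long chains are unavoidable.

**Lemma 4.2 (Kraft inequality for rankings).** *For any rankings and any nonempty list $J=(i_1,\dots,i_N)$,*
$$\sum_{j=1}^N2^{-L(\mathrm{top}(i_j);\,J_{-j})}\ \le\ 1,$$
*where $J_{-j}$ is $J$ without its $j$-th entry.*

> **Algorithm 2: HiddenRep winner**
>
> **Input:** the rankings and $K$.
>
> 1. Set $N=2^{K+1}$.
> 2. For each candidate $a$, compute $\mathrm{score}(a)=\mathbb E\,L(a;J)$, where $J$ consists of $N-1$ independent uniformly random voters.
>
> **Output:** a candidate of maximum score.

The score is an exact expectation, so the rule is deterministic.

**Theorem 4.3 (Deterministic distortion, hidden traits).**

1. *Algorithm 2 has distortion at most $8K^2\,2^K$.*
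2. *For $K\ge2$, every deterministic hidden-trait rule has distortion at least $\frac14K\,2^K$. For $K\ge 5$, the distortion is at least $2^{K-5}$ even if ties in utility are forbidden.*

Knowing the representation thus saves a randomized rule only a factor of order $\sqrt{\log K}$, but it saves a deterministic rule an exponential factor.

## 5 Fairness & Incentives

**Proportional fairness.** Following Ebadian et al. (2024), define
$$\mathrm{PF}(p)\triangleq\max_{a\in\mathcal C}\ \mathbb E_i\Big[\frac{u_i(a)}{u_i(p)}\Big],$$
with $\mathrm{PF}(p)=\infty$ if some $u_i(p)=0$. If $\mathrm{PF}(p)\le\alpha$, then no lottery improves every member of a group of population share $\delta$ by a factor greater than $\alpha/\delta$. The proportional fairness of a rule is its worst value over $K$-trait instances.

**Theorem 5.1 (Proportional fairness).** *Let $K\ge2$.*

1. *Some known-trait rule has proportional fairness at most $2\ln(1+K)$, and every such rule has proportional fairness $\Omega(\log K)$.*
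2. *Random dictatorship has proportional fairness at most $K$, and every hidden-trait rule has proportional fairness at least $(K+1)/2$.*

For protecting minorities, knowledge of the representation gives an exponential improvement even to randomized rules.

**Strategyproofness.** As usual, a rule is *strategyproof* if no voter can raise her expected utility by misreporting, for any utility function consistent with her true ranking. Random dictatorship has this property.

**Theorem 5.2 (Strategyproof distortion).** *Random dictatorship has distortion at most $K^{3/2}$. For $K\ge5$, every strategyproof hidden-trait rule has distortion at least $\frac15\lfloor(K-2)/3\rfloor^{3/2}$.*

## 6 Conclusions

We determined the optimal distortion of linear social choice up to constant factors for randomized rules with hidden traits and for deterministic rules with known traits. For deterministic rules with hidden traits we found the exact exponential rate, and a factor $O(K)$ remains between the bounds. Algorithms 1 and 2 take $K$ as input, as does the best hidden-trait rule of GKV, and we make no claim that Algorithm 2 is efficient. All results assume complete, noiseless rankings. Determining the optimal distortion when each annotator compares only a few responses is a natural next step.

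## References

- U. Bhaskar, V. Dani and A. Ghosh. Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections. *AAAI*, 2018.
- C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia and O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence* 227, 2015.
- I. Caragiannis, S. Nath, A. D. Procaccia and N. Shah. Subset selection via implicit utilitarian voting. *JAIR* 58, 2017.
- S. Chakraborty et al. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*, 2024.
- M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025. arXiv:2411.03390.
- Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *ACM TEAC* 8(4), 2020.
- S. Ebadian, A. Kahng, D. Peters and N. Shah. Optimized distortion and proportional fairness in voting. *ACM TEAC*, 2024. arXiv:2205.15760.
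- L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik and J. Wu. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.
- L. Ge, G. Kehne and Y. Vorobeychik. Optimized distortion in linear social choice. *AAAI*, 2026. arXiv:2510.20020.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica* 45(3), 1977.
- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? 2025.
- D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE* 40(9), 1952.
- Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.
- A. Mukherjee, M. Bullo and D. Gündüz. SharedRep-RLHF: A shared representation approach to RLHF with diverse preferences. arXiv:2509.03672, 2025.
- A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.

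## Organization of the Appendix

The appendix follows the order of the main text. Appendix A proves the structural lemmas. Appendices B and C treat randomized rules, D to F treat deterministic rules, and G and H treat fairness and incentives. In the lower bounds we use the *total welfare* $nW$, which leaves all ratios unchanged.

## A Proofs of Lemmas 2.3–2.5

**Lemma 2.3.** Let $\mathbf z$ be the point of least Euclidean norm in $P\triangleq\mathrm{conv}\{\mathbf b_a\}$. First-order optimality gives $\langle\mathbf x-\mathbf z,\mathbf z\rangle\ge0$ for all $\mathbf x\in P$. Since $\mathbf w_i\in P$ and $\mathbf z\in\Delta^{K-1}$,
$$\langle\mathbf w_i,\mathbf z\rangle\ \ge\ \|\mathbf z\|_2^2\ \ge\ 1/K .$$
The set $P$ lies in an affine space of dimension $K-1$. By Carathéodory's theorem, $\mathbf z=\sum_aq(a)\mathbf b_a$ for a lottery $q$ on at most $K$ candidates. Then $u_i(q)=\langle\mathbf w_i,\mathbf z\rangle$, and $M_i\ge u_i(q)$. ∎

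**Lemma 2.4.** Write $\mathbf t_i\triangleq\mathbf b_{\mathrm{top}(i)}$, so that $M_i=\sum_kw_{ik}t_{ik}\ge1/K$.

(a) The terms with $w_{ik}<1/(2K)$ sum to less than $1/(2K)$, because $\sum_kt_{ik}=1$. By symmetry, so do the terms with $t_{ik}<1/(2K)$. Hence some index $k(i)$ has both $w_{i,k(i)}\ge1/(2K)$ and $t_{i,k(i)}\ge1/(2K)$. If $k(i)=k(j)=k$, then
$$u_i(\mathrm{top}(j))\ \ge\ w_{ik}t_{jk}\ \ge\ 1/(4K^2).$$

(b) Let $\bar{\mathbf t}\triangleq\mathbb E_j\mathbf t_j$, so that $u_i(\rho)=\langle\mathbf w_i,\bar{\mathbf t}\rangle\ge M_i/n>0$. If $\bar t_k=0$, then $t_{ik}=0$ for every $i$. Summing over the remaining $k$,
$$M_i=\sum_k w_{ik}\bar t_k\cdot\frac{t_{ik}}{\bar t_k}\ \le\ u_i(\rho)\sum_k\frac{t_{ik}}{\bar t_k}.$$
Divide by $u_i(\rho)$ and average over $i$. Each of the at most $K$ ratios on the right has average one. ∎

**Lemma 2.5.** Choose disjoint sets $D_t\subseteq[K]$ with $|D_t|=s_t$. Give every candidate of type $T_t$ the vector $\mathbf 1_{D_t}/s_t$, and set
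$$\mathbf w_i\triangleq\sum_t(s_tu_{it})\,\frac{\mathbf 1_{D_t}}{s_t}.$$
The coefficients $s_tu_{it}$ are nonnegative and sum to one, so both assumptions hold. Since the sets are disjoint, $\langle\mathbf w_i,\mathbf 1_{D_t}/s_t\rangle=u_{it}$. ∎

## B Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** For lotteries $p$ and $p'$, let
$$F(p,p')\triangleq\sum_ap'(a)\,\mathbb E_i\,\varphi(G_i(a;p)).$$
This function is continuous, convex in $p$ and linear in $p'$. By the minimax theorem,
$$\min_p\max_{p'}F(p,p')=\max_{p'}\min_pF(p,p')\le\max_{p'}F(p',p').$$
Fix a voter $i$, and cut $[0,1]$ into intervals of lengths $p'(a)$ in the order of her ranking, best first. The interval of $a$ has right endpoint $G_i(a;p')$. As $\varphi$ is non-increasing,
$$\sum_ap'(a)\,\varphi(G_i(a;p'))\le\int_0^1\varphi(t)\,dt .$$
Averaging over $i$ gives the same bound on $F(p',p')$. ∎

**Lemma 3.2.** For the moment let $\tau>0$ be arbitrary, and let $p=p_\varphi$ with $\varphi(t)=1/(t+\tau)$. By (1) and $u_i(a)\le1$,
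$$u_i(p)+\tau\ \ge\ \big(G_i(a;p)+\tau\big)\,u_i(a).$$
Lemma 3.1 therefore gives, for every $a$,
$$\mathbb E_i\Big[\frac{u_i(a)}{u_i(p)+\tau}\Big]\ \le\ \mathbb E_i\Big[\frac1{G_i(a;p)+\tau}\Big]\ \le\ \ln(1+1/\tau).\tag{2}$$

Now take $\tau=\lambda^2/4$, and average (2) over $a$ drawn from a lottery that gives every voter at least $\lambda$. This proves the first claim.

By Jensen's inequality, the first claim implies $W(p)+\tau\ge\lambda/\Lambda$. Since $\ln(1+x^2)\le x$ for $x\ge0$, we have $\Lambda\le2/\lambda$. Hence $\tau\le\lambda/(2\Lambda)$, and the second claim follows. ∎

## C Proof of Theorem 3.3

**Upper bound.** Lemmas 2.3 and 3.2, with $\lambda=1/K$, give
$$W(p_1)\ \ge\ \frac1{2K\Lambda}=\frac{\theta^2}2.\tag{3}$$
Let $a^\star$ be an optimal candidate, and write $G_i=G_i(a^\star;p_2)$. For every $t\in[0,1]$ we have $t\ge\min\{t,\theta\}=\theta(1-\psi(t))$. By (1) and $u_i(a^\star)\le1$,
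$$u_i(p_2)\ \ge\ \theta\big(1-\psi(G_i)\big)u_i(a^\star)\ \ge\ \theta\big(u_i(a^\star)-\psi(G_i)\big).$$
Since $\theta\le1$, we have $\int_0^1\psi=\theta/2$. Averaging over $i$ and applying Lemma 3.1,
$$W(p_2)\ \ge\ \theta\cdot\mathrm{OPT}-\frac{\theta^2}2.\tag{4}$$
Adding (3) and (4) shows that the output has welfare at least $\theta\cdot\mathrm{OPT}/2$. The distortion is at most $2/\theta=2\sqrt{K\Lambda}$.

**Lower bound.** We hide one voter with intense preferences, as in Boutilier et al. (2015), and we find a scale that the rule neglects. Arguments over many scales also underlie the lower bounds of Bhaskar et al. (2018) for strategyproof rules and of Ebadian et al. (2024) for fairness. Hidden multiplicities are what make such an argument apply to the welfare of every rule.

Let $\log$ denote $\log_2$, and set
$$H\triangleq\Big\lfloor\tfrac12\log(K\log K)\Big\rfloor,\qquad n\triangleq2^H,\qquad R\triangleq\lfloor K/n\rfloor-2 .$$
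For $K\ge512$ we have $K/n\ge\sqrt{K/\log K}\ge6$, and therefore
$$\tfrac12\sqrt{K\log K}\le n\le\sqrt{K\log K},\qquad H\ge\tfrac12\log K,\qquad R\ge\frac K{2n}.\tag{5}$$

*The rankings.* Take a complete binary tree with $n$ leaves, with the leaves at level $0$ and the root at level $H$. There is one voter for each leaf and one candidate for each node. A voter ranks her own leaf first, then its ancestors in increasing order of level, and then all other nodes in a fixed order. Let $p$ be the rule's output on these rankings.

*A neglected level and a neglected leaf.* Let $\pi_j$ be the total probability that $p$ places on level $j$, and define
$$\mu_\ell\triangleq\sum_{j=0}^{\ell}2^{j-\ell}\pi_j .$$
Then $\sum_{\ell=1}^H\mu_\ell\le2\sum_j\pi_j=2$. Fix $\ell\in\{1,\dots,H\}$ with $\mu_\ell\le2/H$. Also fix a leaf $i^\star$ with $p(i^\star)\le1/n$.

*The utilities.* Make each node its own type. Give the nodes at level $\ell$ size $R2^\ell$, and give all other nodes size $1$. The sizes sum to at most $Rn+2n\le K$.

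- Voter $i^\star$ has utility $1$ for her own leaf and $0$ elsewhere.
- Every other voter has utility $y\triangleq1/(\ell+R2^\ell)$ for the nodes at levels $0,\dots,\ell$ on her path to the root, and $0$ elsewhere.

These utilities agree with the rankings and satisfy the normalization in Lemma 2.5. They therefore form a $K$-trait instance.

*The welfare.* The leaf $i^\star$ has total welfare at least $1$. A node at level $j$ lies on the paths of $2^j$ voters, so
$$nW(p)\ \le\ \frac1n+y\sum_{j=0}^\ell2^j\pi_j\ \le\ \frac1n+\frac{\mu_\ell}R\ \le\ \frac1n+\frac2{RH}.$$
By (5), the right side is at most
$$\frac2{\sqrt{K\log K}}+\frac{8n}{K\log K}\ \le\ \frac{10}{\sqrt{K\log K}},$$
which proves the bound.

Each candidate is its own type. Hence the utilities can be made strictly decreasing along every ranking by an arbitrarily small perturbation followed by renormalization, and Lemma 2.5 still applies. ∎

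## D Proof of Theorem 4.1

Let $Q$ be the support of $q$. Since $u_i(q)\ge1/K$, each voter's highest-ranked member of $Q$ gives her at least $1/K$. Since $|Q|\le K$, the plurality winner within $Q$ is the highest-ranked member for at least a $1/K$ fraction of the voters. Its welfare is therefore at least $1/K^2$, while $\mathrm{OPT}\le1$.

The lower bound is due to Caragiannis et al. (2017), as GKV note in their Theorem 2. Every deterministic rule has distortion $\Omega(m^2)$ for unit-sum utilities on $m$ candidates. With $m=K$ and the basis vectors as trait scores, these are $K$-trait instances whose scores are fixed in advance. ∎

## E Proof of Lemma 4.2

We use induction on $N$, with a merging step modeled on Huffman (1952). For $N=1$ the sum is $2^0=1$.

Let $N\ge2$, and write $L_j\triangleq L(\mathrm{top}(i_j);J_{-j})$. Choose a position $x$ for which $L_x$ is largest. For $j\ne x$, let $L'_j$ be the same quantity computed in the shorter list $J_{-x}$. Deleting an entry cannot lengthen a chain, so $L_j\ge L'_j$.

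Choose a position $y\ne x$ such that $\mathrm{top}(i_y)$ is voter $i_x$'s favorite among the candidates $\mathrm{top}(i_j)$ with $j\neq x$. Take a longest $\mathrm{top}(i_y)$-chain that avoids positions $x$ and $y$. By the choice of $y$, placing $i_x$ in front of it gives another $\mathrm{top}(i_y)$-chain. Hence $L_y\ge L'_y+1$. Together with $L_x\ge L_y$, this gives
$$2^{-L_x}+2^{-L_y}\ \le\ 2\cdot2^{-L_y}\ \le\ 2^{-L'_y}.$$
Therefore $\sum_j2^{-L_j}\le\sum_{j\ne x}2^{-L'_j}\le1$, by the induction hypothesis. ∎

## F Proof of Theorem 4.3

**Upper bound.** Draw $N=2^{K+1}$ independent uniformly random voters, and define $L_j$ as in Appendix E. Lemma 4.2 and Jensen's inequality give
$$\frac1N\sum_{j=1}^NL_j\ \ge\ \log_2N=K+1 .$$
By symmetry, $\mathbb EL_1\ge K+1$. By independence, $\mathbb EL_1=\mathbb E_i\,\mathrm{score}(\mathrm{top}(i))$. Hence the winner $a$ has $\mathrm{score}(a)\ge K+1$.

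Fix any $K$-trait instance consistent with the rankings. Call voter $i$ *satisfied* if $u_i(a)\ge1/(4K^2)$, and let $h$ be the fraction of satisfied voters. Suppose that $i$ precedes $j$ in an $a$-chain and that $k(i)=k(j)$. By Lemma 2.4(a),
$$u_i(a)\ \ge\ u_i(\mathrm{top}(j))\ \ge\ 1/(4K^2),$$
so $i$ is satisfied. The unsatisfied entries of an $a$-chain thus have distinct labels, and there are at most $K$ of them.

It follows that $L(a;J)$ is at most $K$ plus the number of satisfied entries of $J$. Taking expectations,
$$K+1\ \le\ \mathrm{score}(a)\ \le\ K+(N-1)h .$$
Hence $h\ge1/N$, and $W(a)\ge1/(4K^2N)=1/(8K^22^K)$. Since $\mathrm{OPT}\le1$, the bound follows.

**The tree profile.** Both the voters and the candidates are the $n=2^H$ leaves of a complete binary tree. Each voter ranks the leaves in increasing order of the height of their lowest common ancestor with her own leaf, breaking ties in a fixed way. Every subtree containing her leaf is then an initial segment of her ranking.

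For a leaf $c$, let $P_j$ be the set of leaves in the subtree of height $j$ containing $c$. Put $S_0\triangleq\{c\}$, and put $S_j\triangleq P_j\setminus P_{j-1}$ for $1\le j\le H$. For $j\ge1$, the set $S_j$ is itself the leaf set of a subtree, and $|S_j|=2^{j-1}$.

**Lower bound.** Take $H=K-1$, and let $c$ be the rule's choice on the tree profile. Apply Lemma 2.5 with the $K$ types $S_0,\dots,S_H$, each of size $1$.

- A voter in $S_j$ with $j\ge1$ has utility $1$ on $S_j$ and $0$ elsewhere.
- Voter $c$ has utility $1/K$ for every candidate.

These utilities agree with the rankings. Candidate $c$ has total welfare $1/K$, and every candidate in $S_H$ has total welfare at least $2^{K-2}$. The ratio is at least $K2^{K-2}$.

**Lower bound without ties.** Take $H=K-4$. Identify the leaves with strings $x\in\{0,1\}^H$, and put $\omega_x\triangleq\sum_{j=1}^Hx_j4^{-j}\in[0,\frac13]$. Voter $x$ ranks the leaves $y$ by increasing $|\omega_x-\omega_y|$.

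These distances are distinct. Indeed, a tie between $y\ne y'$ would give $\omega_y+\omega_{y'}=2\omega_x$, and comparing base-4 digits would force $y=y'=x$. Moreover, if $x$ and $y$ first differ in position $j$, their distance lies between $\frac23 4^{-j}$ and $\frac43 4^{-j}$. These ranges are disjoint for different $j$, so the rankings form a tree profile. Let $c$ be the rule's choice on it.

Define $\mathbf z(\omega)\in\Delta^2$ by $z_k(\omega)=\frac13\big(1+\cos(\omega-2\pi k/3)\big)$ for $k=0,1,2$. Then
$$\langle\mathbf z(\omega),\mathbf z(\omega')\rangle=\tfrac13+\tfrac16\cos(\omega-\omega').$$
Fix $\eta\in(0,1)$, and let $\mathbf e_0,\dots,\mathbf e_H$ be the standard basis of $\mathbb R^{H+1}$. For $x\in S_j$, give both voter $x$ and candidate $x$ the vector
$$\big((1-\eta)\mathbf e_j,\ \eta\,\mathbf z(\omega_x)\big)\in\Delta^{K-1}.$$
Both assumptions hold, and utilities decrease strictly along every ranking. As $\eta\to0$, the total welfare of $c$ tends to $1$, while that of a candidate in $S_H$ tends to $2^{H-1}=2^{K-5}$. ∎

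## G Proof of Theorem 5.1

**Known traits.** Let $q$ be as in Lemma 2.3, and let $p=p_\varphi$ for $\varphi(t)=1/(t+1/K)$. The lottery $\frac12(p+q)$ gives voter $i$ at least $\frac12\big(u_i(p)+1/K\big)$. By (2) with $\tau=1/K$, its proportional fairness is at most $2\ln(1+K)$.

For the lower bound we use Theorem 4.6 of Ebadian et al. (2024). It provides rankings over $m$ candidates for which every lottery has proportional fairness $\Omega(\log m)$ under some consistent utilities. Rescaling a voter's utilities does not change $\mathrm{PF}$, so these utilities may be taken to be unit-sum. Set $m=K$ and use the basis vectors as trait scores.

**Hidden traits.** Since $u_i(a)\le M_i$, Lemma 2.4(b) gives $\mathrm{PF}(\rho)\le K$.

For the lower bound, let $p$ be a rule's output on the tree profile of Appendix F with $H=K-1$. Descend from the root, always moving to a child whose leaves have no more probability than its sibling's. This reaches a leaf $c$ with $p(P_j)\le2^j/n$ for every $j$.

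Apply Lemma 2.5 with the types $S_0,\dots,S_H$, each of size $1$. Give a voter in $S_j$ utility $1/(j+1)$ on $P_j=S_0\cup\dots\cup S_j$ and $0$ elsewhere. This agrees with her ranking, because $P_j$ is the leaf set of a subtree containing her. If some $p(P_j)$ is zero, then $\mathrm{PF}(p)=\infty$. Otherwise,
$$\mathrm{PF}(p)\ \ge\ \mathbb E_i\Big[\frac{u_i(c)}{u_i(p)}\Big]=\sum_{j=0}^H\frac{|S_j|}{n\,p(P_j)}\ \ge\ 1+\sum_{j=1}^H\frac{2^{j-1}}{2^j}=\frac{K+1}2 .$$
∎

## H Proof of Theorem 5.2

**Upper bound.** By the Cauchy–Schwarz inequality and Lemma 2.4(b),
$$\big(\mathbb E_i\sqrt{M_i}\big)^2\ \le\ \mathbb E_i\Big[\frac{M_i}{u_i(\rho)}\Big]\cdot W(\rho)\ \le\ K\,W(\rho).$$
Since $1/K\le M_i\le1$, we have both $\mathbb E_i\sqrt{M_i}\ge K^{-1/2}$ and $\mathbb E_i\sqrt{M_i}\ge\mathbb E_iM_i\ge\mathrm{OPT}$. Hence $\mathrm{OPT}\le K^{3/2}W(\rho)$.

**Lower bound.** Set
$$g\triangleq\lfloor(K-2)/3\rfloor,\qquad r\triangleq\lceil\sqrt g\,\rceil,\qquad n\triangleq g(1+r).$$
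We keep these fixed and let $m\to\infty$. Every profile of rankings arises from a $K$-trait instance in which all vectors are equal. A hidden-trait rule is therefore defined on all profiles.

*The form of the rule.* We use the theorem of Gibbard (1977). A strategyproof randomized rule on all profiles of linear orders is a fixed probability mixture of rules of two kinds:

- *unilateral* rules, which depend on one voter's ranking only;
- *duple* rules, which only ever select from one fixed pair of candidates.

Average the given rule over all relabelings of the voters and candidates. This does not increase its distortion, because the class of instances is closed under relabeling. After averaging, a unilateral rule picks a uniformly random voter and then a position in her ranking from a fixed distribution. A duple rule picks any given candidate with probability at most $2/m$.

Hence there are numbers $\sigma_1,\dots,\sigma_m\ge0$ with sum at most one, independent of the profile, such that the averaged rule's output satisfies
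$$p(a)\ \le\ \mathbb E_i\,\sigma_{\mathrm{pos}_i(a)}+2/m .\tag{6}$$
Here $\mathrm{pos}_i(a)$ is the position of $a$ in the ranking of voter $i$. Choose $T\in\{1,\dots,\lfloor\sqrt m\rfloor\}$ with $\sigma_{T+1}\le1/\lfloor\sqrt m\rfloor$.

*The instance.* Apply Lemma 2.5 with the following types, whose sizes sum to $3g+2\le K$:

- $A_1,\dots,A_g$ and $B_1,\dots,B_g$, each containing $T$ candidates and having size $1$;
- $\{a^\star\}$, of size $1$, and $\{a_0\}$, of size $g$;
- one type of size $1$ containing all remaining candidates, which we call *worthless*.

For each $j\in[g]$, one voter has utility $1/2$ on $A_j\cup\{a^\star\}$, and $r$ voters have utility $1/(g+1)$ on $B_j\cup\{a_0\}$. All other utilities are zero.

Each voter ranks her own type $A_j$ or $B_j$ first, and puts her other valued candidate in position $T+1$. At most $2qT+1$ candidates that are not worthless then remain, where $q=g$ is the number of types $A_j$. She places them in those remaining positions whose $\sigma$-values are smallest. These values sum to at most $(2gT+1)/(m-T-1)=o(1)$.

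*The welfare.* Every candidate has total welfare at most $n$, and only $O(\sqrt m)$ candidates have positive welfare. In (6), the term $2/m$ and all positions after $T$ therefore contribute $o(1)$ to the total welfare. A candidate in $A_j$ has total welfare $1/2$, and a candidate in $B_j$ has total welfare $r/(g+1)$. Hence
$$nW(p)\ \le\ \frac1n\Big(g\cdot\frac12+gr\cdot\frac r{g+1}\Big)+o(1)\ =\ \frac{\frac12+\frac{r^2}{g+1}}{1+r}+o(1)\ \le\ \frac5{2\sqrt g}+o(1),$$
where we used $r^2\le(\sqrt g+1)^2\le2(g+1)$. Candidate $a^\star$ has total welfare $g/2$. Letting $m\to\infty$ shows that the distortion is at least $g^{3/2}/5$. ∎
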